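# Generalization from D+1 Tasks: In-Context Learning of Markov Chains by Bounded Analytic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether long contexts can replace task diversity in in-context learning. Our tasks are finite-order Markov chains with positive transition probabilities, drawn from an $m$-dimensional analytic family under a prior with bounded density. Our models are causal attention networks of any depth, with $D$ bounded parameters, analytic layers and only local positional information. For any $N>D$, we show that empirical risk minimization on one length-$T$ sequence from each of $N$ tasks approximates the Bayes predictor of the full prior with per-token error $O(\epsilon_T+1/T)$. Here $\epsilon_T$ is the best error in the class. The constants are not explicit, but depend on neither $N$ nor $T$. If $\epsilon_T=O(1/T)$, as holds for transformers with a gated copy head on the full Markov family, the trained model has regret at most $\frac m2\log T+O(1)$ on every task. It then ends up closer to the full task mixture than to the finite mixture it was trained on. This proves a precise form of a conjecture of Yüksel and Flammarion. The count $D+1$ is optimal over analytic classes and has the right order for a family of transformers. For a class that is only infinitely differentiable, no finite count need suffice.

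## 1 Introduction

A model pretrained on $N$ tasks sees data from their mixture $p^\star_N$, and an unrestricted learner would fit that mixture. Yet beyond a threshold in $N$, transformers behave like the Bayes predictor $p^\star_\infty$ of the whole task prior [Raventós et al., 2023, Park et al., 2025]. They solve new tasks, although memorizing the old ones would give a lower training loss.

Generalization bounds leave this threshold unexplained. Yüksel and Flammarion [2025] obtain rates for $p^\star_N$ that improve with the context length $T$, but their rate for $p^\star_\infty$ is at best of order $1/N$. The other bounds for unseen tasks that we know for nonlinear networks also keep a term that does not vanish as $T\to\infty$. Yüksel and Flammarion conjecture, informally, that longer contexts alone push a model of fixed capacity from $p^\star_N$ toward $p^\star_\infty$.

We settle a precise form of this conjecture for positive Markov tasks and networks with bounded weights that can implement $p^\star_\infty$ up to error $O(1/T)$. It holds for analytic networks once the tasks outnumber the parameters. The $1/N$ term then disappears, and $D+1$ tasks give an error of order $1/T$, for which a $1/N$ bound would need about $T$ tasks. The conjecture can fail with $D$ tasks. For a smooth class with two parameters, it fails for every $N$.

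The proof identifies memorization with superefficiency. To improve on the Bayes regret by a multiple of $\log T$, a model must beat the Cramér–Rao bound at its training tasks. This requires a bias that vanishes at those tasks while its derivative does not. An analytic family with $D$ parameters cannot arrange this at $D+1$ random points.

## 2 Problem Setting

**Tasks.** Let $\mathcal D=\{1,\dots,d\}$ be the dictionary, with $d\ge2$. Fix an order $k\ge0$ and a window length $r\ge k+1$, and put $S=\mathcal D^r$. A sequence starts with a prompt $s_1\in S$ whose law does not depend on the task. Under task $w$, tokens are drawn as $x_t\sim p_w(\cdot\mid s_t)$. Here $s_t$ consists of the $r$ tokens before $x_t$, and $p_w$ reads only the last $k$ of them.

**Assumption 2.1** (Tasks). *The task set $\mathcal W\subset\mathbb R^m$ is compact and convex with nonempty interior. The map $w\mapsto p_w$ is real analytic and positive near $\mathcal W$. On $\mathcal W$ it is injective with injective differential. The prior $\mathcal P_{\mathcal W}$ has a bounded density.*

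This assumption is in force throughout. The prior may be supported on a small part of $\mathcal W$. The main example is the *full Markov family*, which consists of all order-$k$ kernels with entries at least some $p_0\in(0,1/d)$. It has $m=d^k(d-1)$.

**Function class.** Let $\Theta\subset\mathbb R^D$ be a compact box. A network of depth $L\ge1$ computes $h^0_t=\Phi_0(\theta,s_t)$ and, for $1\le j\le L$,

$$a^j_t=\frac1t\sum_{u=1}^t\Psi_j(\theta,s_t,s_u,h_t^{j-1},h_u^{j-1}),\qquad h^j_t=\Phi_j(\theta,s_t,h^{j-1}_t,a^j_t).\tag{1}$$

It predicts $x_t$ with the distribution $p_{\theta,t}=\operatorname{softmax}(h^L_t)$. The maps $\Phi_j,\Psi_j$ are locally Lipschitz in their real arguments. Predictions depend on the whole context.

Let $\mu_w$ be the stationary law of $s_t$. The *mean-field values* of the network are $\bar h^0(s)=\Phi_0(\theta,s)$ and

$$\bar a^j(s)=\sum_{s'}\mu_w(s')\Psi_j\big(\theta,s,s',\bar h^{j-1}(s),\bar h^{j-1}(s')\big),\qquad \bar h^j(s)=\Phi_j\big(\theta,s,\bar h^{j-1}(s),\bar a^j(s)\big).\tag{2}$$

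**Definition 2.2** (Smooth and analytic classes). *The class is smooth (respectively analytic) if each map is $C^\infty$ (respectively real analytic) near every argument it receives in (2), for $(\theta,w)\in\Theta\times\mathcal W$.*

A softmax head is a ratio of two averages of the form (1). Transformers with a window embedding, analytic activations such as GELU or SiLU, and layer normalization with a positive stabilizer are therefore analytic classes.

The same is true of *transformers with a gated copy head*, which add two ingredients in the spirit of Merity et al. [2017] and Edelman et al. [2024].

- Each head has a trainable gate $\lambda\in[0,1]$ that multiplies the weights of nonmatching positions. Position $u$ *matches* $t$ if the $k$ tokens before the last token of $s_u$ equal the last $k$ tokens of $s_t$.
- The final head's attention distribution, transferred to the last tokens of the windows $s_u$, is mixed into the output with a trainable weight in $[0,1]$.

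Denominators and output probabilities are clipped below at a constant, and the logits are the logarithms of the clipped probabilities. Every window has positive stationary mass, so we can and do choose the constant small enough that no clip is active near the mean-field values.

**Empirical risk minimization.** We draw $w_1,\dots,w_N$ independently from $\mathcal P_{\mathcal W}$, and then one sequence of length $T\ge2$ from each task. The learner returns any $\hat\theta\in\Theta$ whose average next-token log loss is within a fixed tolerance $\epsilon_{\rm opt}$ of the minimum.

**Generalization errors.** Let $P_w$ and $P_\theta$ be the laws of the prompt and the next $T$ tokens under a task and under a model. The predictors $p^\star_\infty$ and $p^\star_N$ are the conditionals of $P_\infty=\mathbb E_wP_w$ and $P_N=\frac1N\sum_iP_{w_i}$. Define

$$\mathcal L_\infty(\theta)=\frac{\mathrm{KL}(P_\infty\|P_\theta)}T,\qquad \mathcal L_N(\theta)=\frac{\mathrm{KL}(P_N\|P_\theta)}T,\qquad \epsilon_T=\min_{\theta\in\Theta}\mathcal L_\infty(\theta).$$

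The regret on a task is $R_T(\theta,w)=\mathrm{KL}(P_w\|P_\theta)$. These quantities are related by

$$\mathbb E_wR_T(\theta,w)=T\mathcal L_\infty(\theta)+I_\infty,\qquad \frac1N\sum_iR_T(\theta,w_i)=T\mathcal L_N(\theta)+I_N,\tag{3}$$

where $I_\infty$ and $I_N$ are the mutual informations between task and sequence in the two mixtures. We have $0\le I_N\le\log N$, whereas $I_\infty=\frac m2\log T+O(1)$ by Lemma D.3. The reward for memorizing the training tasks thus grows with $T$.

## 3 Learning with More Tasks than Parameters

In this section, $\delta\in(0,1)$ is arbitrary. The constant $C$ depends only on $\delta$, the task family, the prior and the class.

### 3.1 Inductive bias

We first compare the two objectives uniformly over the class.

**Theorem 3.1** (Equivalence of objectives). *Let the class be analytic and let $N>D$. With probability at least $1-\delta$ over the tasks, for all $T\ge2$ and all $\theta\in\Theta$,*

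$$\frac1C\,T\mathcal L_\infty(\theta)-C\ \le\ T\mathcal L_N(\theta)+I_N-\frac m2\log T\ \le\ C\,T\mathcal L_\infty(\theta)+C.$$

*On the same event, every minimizer of $\mathcal L_N$ satisfies $\mathcal L_\infty(\theta)\le C(\epsilon_T+1/T)$.*

Every model in the class therefore pays $\frac m2\log T-O(1)$ on average over its own training tasks, as if it had never seen them. What it pays beyond this is comparable to its divergence from $p^\star_\infty$.

### 3.2 Out-of-sample generalization

The conclusion survives when the learner sees only one sequence per task.

**Theorem 3.2** (Generalization to unseen tasks). *Let the class be analytic, $N>D$ and $T\ge2$. With probability at least $1-\delta$,*

$$\mathcal L_\infty(\hat\theta)\le\epsilon_T+\epsilon_{\rm opt}+C\min\left\{1,\sqrt{\frac{\log(NT)}N}\right\}\left(\epsilon_T+\epsilon_{\rm opt}+\frac1T\right)$$

*and*

$$\sup_{w\in\mathcal W}R_T(\hat\theta,w)\le\frac m2\log T+C\,(1+T\epsilon_T+T\epsilon_{\rm opt}).$$

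We say that a class *implements* $p^\star_\infty$ if $\sup_TT\epsilon_T<\infty$. On the full Markov family, transformers with a gated copy head have this property for every prior in Assumption 2.1, because they contain the counting estimator (Lemma G.1). Combining the two theorems gives our form of the conjecture.

**Corollary 3.3** (Long contexts select $p^\star_\infty$). *Let an analytic class implement $p^\star_\infty$. If $N>D$ and $\epsilon_{\rm opt}\le1/T$, then with probability at least $1-\delta$,*

$$\mathrm{KL}(P_\infty\|P_{\hat\theta})\le C,\qquad \mathrm{KL}(P_N\|P_{\hat\theta})\ge\frac m2\log T-\log N-C,$$

*and $R_T(\hat\theta,w)\le\frac m2\log T+C$ for every $w\in\mathcal W$.*

At fixed $N$, the trained model moves away from its training distribution while staying within bounded divergence of $P_\infty$. The regret bound covers tasks outside the support of the prior. By (3), no predictor can improve that bound by more than a constant. The order $1/T$ for $\mathcal L_\infty$ is also optimal (Remark G.3).

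## 4 Memorization of Training Tasks

We say that a class *fails at $N$* if, for almost every draw of $N$ tasks, there is a $c>0$ such that the following hold as $T\to\infty$.

- Every minimizer of $\mathcal L_N$ eventually has $\mathcal L_\infty\ge c$.
- With conditional probability tending to one, every $\hat\theta$ with $\epsilon_{\rm opt}\le1/T$ has $\mathcal L_\infty(\hat\theta)\ge c$.

**Theorem 4.1** (Necessity of the hypotheses). *Each class below implements $p^\star_\infty$.*

1. *For i.i.d. binary tasks with $\mathcal W=[1/4,3/4]$ and every $D\ge1$, some analytic class with $D$ parameters fails at every $N\le D$.*
2. *For the same tasks, some smooth class with two parameters fails at every $N$.*
3. *On the full Markov family, consider transformers with one block, no normalization and a gated copy head. Let the residual dimension be fixed and at least three. Let the weights range over $[-R,R]$ with $R\ge1$, and let the MLP have width $n$ and an analytic nonpolynomial activation. This class fails at every $N<n/d^k$.*

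By part 1, the count $D+1$ cannot be lowered. One additional task changes the error from a constant to $O(1/T)$. In part 3 we have $D=O(n)$, so the task diversity threshold of these transformers is linear in their width.

The class in part 2 has bounded logits and metric entropy $O(\log(1/\epsilon))$. Its logits are Lipschitz functions of a running frequency, so it is $O(\log T)$-stable in the sense of Yüksel and Flammarion [2025]. Its tasks mix in one step. Assumptions on capacity, stability and mixing alone therefore cannot yield the conjecture.

# A Organization of the Appendix

- Section B covers earlier work, and Section C the limits of the results.
- Section D collects estimates for Markov chains.
- Section E expands the loss along one sequence, uniformly over the class.
- Section F shows that $D+1$ tasks control all others and proves Theorems 3.1 and 3.2.
- Section G proves Theorem 4.1.

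# B Related Work

The question and the distinction between $p_N^\star$ and $p_\infty^\star$ are taken from Yüksel and Flammarion [2025, Sections 4 and D]. Bounds for unseen tasks or independent test sequences appear in Li et al. [2023], Bai et al. [2023], Kim et al. [2024], Azizian and Hasan [2025] and Furuya et al. [2026]. They cover settings that we do not, but their estimation terms vanish only as $N\to\infty$. For one linear attention layer, Wu et al. [2024] bound the task complexity and Lu et al. [2025] derive a task diversity transition.

Gibson et al. [2026] give evidence for a threshold caused by a representational bottleneck in transformers trained on Markov chains. Corollary 3.3 and Theorem 4.1 prove a threshold of this kind in the long-context limit. Cagnetta and Christensen [2026] study the complementary regime, in which the learner can represent the training mixture.

The redundancy $\frac m2\log T$ is due to Rissanen [1984] and Clarke and Barron [1990]. Grünwald and de Rooij [2005] expand the regret of plug-in predictors, and Xu and Fang [2026] study long-context limits of deep attention. Lemma E.2 is a form of the Cramér–Rao argument. Our counterexamples are smooth relatives of Hodges' estimator. Le Cam [1953] shows that a fixed estimator is superefficient only on a null set. That does not suffice here, because the training tasks form a null set and the model is chosen after seeing them.

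Sontag [1996, 2002] shows that finitely many generic experiments identify an analytic model, and we use his incidence argument. Alberti et al. [2026] extend his uniqueness theorem without a stability estimate. Cârstea [2026] obtains Hölder stability for analytic inverse problems. We need exponent one, even at singular parameters. Lemma F.1 obtains it by combining the incidence argument with the Bautin ideal [Françoise and Yomdin, 1997]. It is an analogue, for point evaluations, of the generic reductions of Northcott and Rees [1954].

# C Discussion

**Constants.** Lemma F.1 uses compactness and gives no explicit constant. An analytic network can closely approximate the smooth counterexample, so the context length at which the bounds become informative may be very large.

**Architectures.** Rotary encodings, ReLU activations and weight bounds that grow with $T$ are not covered. Theorems 3.1 and 3.2 apply without a copy head, but we do not claim that such transformers implement $p_\infty^\star$. Their bounds retain the term $\epsilon_T$.

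**Optimization.** The results concern approximate global minimizers. They do not show that gradient descent finds one.

# D Preliminaries

Constants $c,C>0$ never depend on $w,\theta,t,T,N$ or the prompt. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|_q$ for $L^q$ norms. Moment bounds hold for every $q\ge2$, with constants depending on $q$. We use Burkholder's inequality in the form $\|\sum_tX_t\|_q\le C(\sum_t\|X_t\|_q^2)^{1/2}$ for martingale differences $X_t$.

## D.1 Notation

Fix $w$ and write $\mu=\mu_w$. Let $\mathcal F_t=\sigma(s_1,x_1,\dots,x_{t-1})$, and let $K$ be the transition matrix of $(s_t)$. All entries of $K^r$ are at least $c$. Hence the chain mixes geometrically, uniformly in $w$, and $\mu$ is positive and analytic in $w$. Also, $\mathrm{Id}-K^\top$ has a bounded analytic inverse on zero-sum vectors.

Let $H\subset\mathbb R^d$ be the zero-sum subspace, $\Pi$ the orthogonal projection onto it, and $e_a$ the standard basis vectors. Define

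$$f_w(s)=\Pi\log p_w(\cdot\mid s),\qquad G_s=\operatorname{diag}p_w(\cdot\mid s)-p_w(\cdot\mid s)p_w(\cdot\mid s)^\top,\qquad \Gamma=\bigoplus_s\mu(s)G_s.$$

We regard $G_s$ and $\Gamma$ as positive definite operators on $H$ and $H^S$. Put $Z=\partial_wf_w:\mathbb R^m\to H^S$, so that $\partial_wp_w(\cdot\mid s)=G_sZ(s)$. The Fisher information $\mathcal I=Z^\top\Gamma Z$ is positive definite by Assumption 2.1.

Let $\zeta_t=e_{x_t}-p_w(\cdot\mid s_t)$. Let $\xi_t\in H^S$ equal $\zeta_t$ in block $s_t$ and zero elsewhere. These are bounded martingale differences. Define

$$Y^0_t=\frac1t\sum_{u<t}\xi_u,\qquad Y_t^{j+1}=\frac1t\sum_{u\le t}Y^j_u,\qquad Y_t=(Y^0_t,\dots,Y^{L-1}_t).$$

Finally, set $\Omega=J\otimes\Gamma$, where for $0\le i,j<L$,

$$J_{ij}=\binom{i+j}{i}=\int_0^1\frac{\log^i(1/x)}{i!}\,\frac{\log^j(1/x)}{j!}\,dx.$$

As a Gram matrix of independent functions, $J$ is positive definite. Its first column is the all-ones vector $\mathbf 1$.

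## D.2 Estimates for Markov chains

**Lemma D.1** (Frequencies). *Let $\hat\mu_t$ be the empirical law of $s_1,\dots,s_t$. There is a linear map $M$, analytic in $w$, such that $|\hat\mu_t-\mu-MY^0_t|\le C/t$ and $\partial_w\mu=M\Gamma Z$.*

*Proof.* Let $B$ send coordinate $(s,a)$ to the basis vector of the window obtained by appending $a$ to $s$. Then $e_{s_{u+1}}=K^\top e_{s_u}+B\xi_u$. Summing gives $(\mathrm{Id}-K^\top)(\hat\mu_t-\mu)=BY^0_t+O(1/t)$. Differentiating $\mu=K^\top\mu$ gives $(\mathrm{Id}-K^\top)\partial_w\mu=B\Gamma Z$. Take $M=(\mathrm{Id}-K^\top)^{-1}B$. ∎

**Lemma D.2** (Iterated averages). *For every $s\in S$:*

(a) *$\|Y_t\|_q\le Ct^{-1/2}$ and $|Y_{t+1}-Y_t|\le C/t$.*

(b) *$\big\|\frac1t\sum_{u\le t}(1_{\{s_u=s\}}-\mu(s))Y_u\big\|_q\le Ct^{-3/4}$.*

(c) *The matrix $Q_T(s)=\sum_{t\le T}\big(1_{\{s_t=s\}}Y_tY_t^\top-\mu(s)\Omega/t\big)$ satisfies $|\mathbb EQ_T(s)|\le C$ and $\mathbb E|Q_T(s)|^2\le C\log T$.*

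*Proof.* We have $Y^j_t=t^{-1}\sum_{y<t}\omega_j(y,t)\xi_y$, where $\omega_0=1$ and $\omega_{j+1}(y,t)=\sum_{y<u\le t}\omega_j(y,u)/u$. Induction and comparison of sums with integrals give

$$0\le\omega_j(y,t)\le\log^j(t/y),\qquad \Big|\omega_j(y,t)-\frac{\log^j(t/y)}{j!}\Big|\le\frac{C(1+\log t)^j}{y}.$$

Consequently,

$$\omega_i(y,t)\omega_j(y,t)\le C(t/y)^{1/2},\qquad \frac1t\sum_{y<t}\omega_i(y,t)\omega_j(y,t)=J_{ij}+O(t^{-1/2}).\tag{4}$$

(a) The moment bound follows from (4) and Burkholder's inequality. The increment bound holds for running averages of bounded vectors.

(b) Choose a bounded $g$ with $g-Kg=1_{\{s\}}-\mu(s)$, and write

$$1_{\{s_u=s\}}-\mu(s)=[g(s_u)-g(s_{u+1})]+[g(s_{u+1})-Kg(s_u)].$$

Multiply by $Y_u$ and sum. The first bracket contributes $O(1+\log t)$ by summation by parts. The second gives a martingale with $L^q$ norm $O(\sqrt{1+\log t})$.

(c) Let $q_t$ be the $t$-th summand. We claim that

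$$\|\mathbb E[q_t\mid\mathcal F_u]\|_2\le Ct^{-1}(u/t)^{1/4}\qquad(1\le u\le t).\tag{5}$$

For $u>t/4$ this follows from (a). Otherwise put $\tau=t-\lceil t^{1/4}\rceil\ge t/2$. By (a), replacing $Y_tY_t^\top$ with $Y_\tau Y_\tau^\top$ costs $O(t^{-5/4})$ in $L^2$. Conditioning on $\mathcal F_\tau$ and using geometric mixing, we may therefore replace $1_{\{s_t=s\}}$ by $\mu(s)$ in (5) at cost $O(t^{-5/4})$.

Now split $Y_t$ into the terms with $y<u$ and those with $y\ge u$. The cross terms have conditional mean zero. By (4), the outer product of the first part has $L^2$ norm at most $Ct^{-1}(u/t)^{1/2}$. Block $(i,j)$ of the conditional covariance of the second part is

$$\frac1{t^2}\sum_{u\le y<t}\omega_i(y,t)\omega_j(y,t)\big(\Gamma+O(e^{-c(y-u)})\big)=\frac{J_{ij}\Gamma}t+O\big(t^{-1}(u/t)^{1/2}\big).$$

This proves (5). Taking $u=1$ bounds $\mathbb EQ_T(s)$. Moreover,

$$\mathbb E|Q_T(s)|^2\le2\sum_{u\le t\le T}\|q_u\|_2\,\|\mathbb E[q_t\mid\mathcal F_u]\|_2\le C\sum_{u\le T}\frac1u.\qquad∎$$

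**Lemma D.3** (Redundancy). *There is an estimator with $\mathbb E|\hat w-w|^2\le C/T$ under every task, and $I_\infty=\frac m2\log T+O(1)$.*

*Proof.* Since $r\ge k+1$, transition probabilities are ratios of marginals of $\mu_w$. With Assumption 2.1, this gives $|w-w'|\le C|\mu_w-\mu_{w'}|$. Choose $\hat w\in\mathcal W$ to minimize $|\mu_{\hat w}-\hat\mu_T|$, and apply Lemmas D.1 and D.2(a).

Write $h$ for differential entropy. Then $I_\infty\ge h(w)-h(w-\hat w)\ge\frac m2\log T-C$, because the prior density is bounded and Gaussians maximize entropy at a given second moment.

For the upper bound, let $Q$ be the uniform mixture over a $T^{-1/2}$-net of $\mathcal W$ with at most $CT^{m/2}$ points. Since $\mathrm{KL}(P_w\|P_{w'})\le CT|w-w'|^2$, we get $I_\infty\le\mathbb E_w\mathrm{KL}(P_w\|Q)\le\frac m2\log T+C$. ∎

# E The Loss within a Sequence

In this section the class is smooth. By induction on the layer, all features are bounded and Lipschitz in $\theta$, uniformly over contexts.

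Call random functions $\rho_t(\theta)$ *negligible* if $\|\sup_\theta|\rho_t(\theta)|\|_q\le Ct^{-3/4}$ for every $q$. Running averages preserve this property. A product of two terms of order $t^{-1/2}$ in these norms is negligible.

## E.1 Bias and variance

**Lemma E.1** (Linearization). *There are vectors $\beta(\theta,w)\in H^S$ and linear maps $A(\theta,w):(H^S)^L\to H^S$, with output blocks $\beta(s)$ and $A(s)$, such that*

$$\Pi h_t^L=f_w(s_t)+\beta(s_t)+A(s_t)Y_t+\rho_t,\qquad A(\mathbf 1\otimes\Gamma Z)=Z+\partial_w\beta.\tag{6}$$

*The remainder $\rho_t$ is negligible, $\mathcal F_t$-measurable and $C$-Lipschitz in $\theta$. Both $\beta$ and $A$ are smooth near $\Theta\times\mathcal W$, and analytic if the class is.*

*Proof.* We show by induction that $h^j_t-\bar h^j(s_t)-A^j(s_t)Y_t$ is negligible, where $A^j$ reads only $Y^0,\dots,Y^{j-1}$ and satisfies $A^j(s)(\mathbf 1\otimes\Gamma Z)=\partial_w\bar h^j(s)$. For $j=0$, take $A^0=0$.

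The first-order Taylor expansion of $\Psi_j$ at a mean-field argument has a uniformly quadratic remainder. Near that argument this follows from smoothness, and away from it from boundedness. Write $\bar\Psi,\partial_1\bar\Psi,\partial_2\bar\Psi$ for the value and the two feature derivatives at the mean-field argument indexed by $(s_t,s')$.

Insert this expansion into (1), and use Lemmas D.1 and D.2(b). Up to negligible terms,

$$a^j_t-\bar a^j(s_t)=\sum_{s'}\Big[(MY^0_t)(s')\,\bar\Psi+\mu(s')\,\partial_1\bar\Psi\,A^{j-1}(s_t)Y_t+\mu(s')\,\partial_2\bar\Psi\,A^{j-1}(s')Y_t^+\Big],$$

where $Y^+_t=t^{-1}\sum_{u\le t}Y_u=(Y^1_t,\dots,Y^L_t)$. The right side is linear in $Y^0_t,\dots,Y_t^{j-1}$. If every block is replaced by $\Gamma Z$, it becomes the chain-rule formula for $\partial_w\bar a^j(s_t)$, because $M\Gamma Z=\partial_w\mu$.

Expanding $\Phi_j$ in the same way completes the induction. All coefficients are sums, products and compositions of smooth (or analytic) functions. Set $\beta=\Pi\bar h^L-f_w$ and $A=\Pi A^L$. The stated properties of $\rho_t$ follow from its definition by (6). ∎

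The expansion determines $\beta$ and $A$ uniquely, by Lemma D.2 and $\Omega\succ0$. Define

$$\langle A,A'\rangle_w=\operatorname{tr}(\Gamma A\Omega A'^\top),\qquad v=\tfrac12\langle A,A\rangle_w,$$

$$A^\star=(Z\mathcal I^{-1}Z^\top,0,\dots,0),\qquad \alpha=A-A^\star.$$

Thus $\beta$ is the limiting bias of the logits, and $v/t$ is the loss caused by their fluctuations at time $t$. The map $\alpha$ measures the departure from an efficient estimator.

**Lemma E.2** (Information identity). *For all $(\theta,w)$,*

$$v=\frac m2+\frac12\langle\alpha,\alpha\rangle_w+\operatorname{tr}\big(\mathcal I^{-1}Z^\top\Gamma\,\partial_w\beta\big).$$

*Proof.* The first column of $J$ is $\mathbf 1$, so $\Omega A^{\star\top}=(\mathbf 1\otimes\Gamma Z)\mathcal I^{-1}Z^\top$. By (6),

$$\langle A,A^\star\rangle_w=\operatorname{tr}\big(\Gamma(Z+\partial_w\beta)\mathcal I^{-1}Z^\top\big)=m+\operatorname{tr}(\mathcal I^{-1}Z^\top\Gamma\,\partial_w\beta).$$

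Since $A^\star(\mathbf 1\otimes\Gamma Z)=Z$, the same computation gives $\langle A^\star,A^\star\rangle_w=m$. Now expand $\langle\alpha,\alpha\rangle_w$. ∎

## E.2 A uniform expansion of the loss

Let $\ell_T(\theta)=\sum_{t\le T}\log\big(p_w(x_t\mid s_t)/p_{\theta,t}(x_t)\big)$. Its mean under task $w$ is $R_T(\theta,w)$.

**Proposition E.3** (Pathwise expansion). *For every $w$ and $T\ge2$, there are random variables $\Lambda$ and $V\ge1$, not depending on $\theta$, with $\mathbb E\Lambda=\frac m2\log T+O(1)$ and $\mathbb EV^2\le C$, such that for all $\theta\in\Theta$,*

$$cT|\beta|^2-V\big(1+|\alpha|\sqrt{\log T}\big)\le\ell_T(\theta)-\Lambda-\Big(v-\frac m2\Big)\log T\le CT|\beta|^2+V\big(1+|\alpha|\sqrt{\log T}\big).$$

*Proof.* For $y\in H$, let $\psi_s(y)=\mathrm{KL}\big(p_w(\cdot\mid s)\,\|\operatorname{softmax}(f_w(s)+y)\big)$. This function vanishes with its gradient at zero, where its Hessian is $G_s$. On bounded sets its Hessian lies between $c\,\mathrm{Id}$ and $C\,\mathrm{Id}$.

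Write $\beta_t=\beta(s_t)$, $u_t=A(s_t)Y_t$ and $\eta_t=u_t+\rho_t$. The $t$-th summand of $\ell_T$ equals $\psi_{s_t}(\beta_t+\eta_t)-\langle\zeta_t,\beta_t+\eta_t\rangle$. Hence $\ell_T=S_1+S_2+S_3+S_4$, where

$$S_1=\sum_t\big[\psi_{s_t}(\beta_t+\eta_t)-\psi_{s_t}(\eta_t)-\langle\zeta_t,\beta_t\rangle\big],\qquad S_2=\sum_t\big[\tfrac12u_t^\top G_{s_t}u_t-\langle\zeta_t,u_t\rangle\big],$$

$$S_3=\sum_t\big[\psi_{s_t}(\eta_t)-\tfrac12u_t^\top G_{s_t}u_t\big],\qquad S_4=-\sum_t\langle\zeta_t,\rho_t\rangle.$$

*The bias term.* The Hessian bounds give

$$c|\beta_t|^2-C|\beta_t||\eta_t|\le\psi_{s_t}(\beta_t+\eta_t)-\psi_{s_t}(\eta_t)\le C|\beta_t|^2+C|\beta_t||\eta_t|.$$

As $\beta$ is bounded, $\sum_t|\beta_t|^2\ge cT|\beta|^2-CT|\hat\mu_T-\mu||\beta|$. Also $\sum_t\langle\zeta_t,\beta_t\rangle=\langle\sum_t\xi_t,\beta\rangle$. All the error terms are therefore at most $CW\sqrt T|\beta|$, where

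$$W=T^{-1/2}\Big(\sum_t\sup_\theta|\eta_t|+\Big|\sum_t\xi_t\Big|+T|\hat\mu_T-\mu|\Big),\qquad\|W\|_4\le C.$$

Young's inequality yields $cT|\beta|^2-CW^2\le S_1\le CT|\beta|^2+CW^2$.

*The variance term.* Put $U_T(s)=\sum_t1_{\{s_t=s\}}\zeta_tY_t^\top$. This is a martingale with $\mathbb E|U_T(s)|^2\le C\log T$. We have $S_2=v\sum_{t\le T}t^{-1}+\Xi(A)$, where

$$\Xi(A)=\sum_s\Big[\tfrac12\operatorname{tr}\big(G_sA(s)Q_T(s)A(s)^\top\big)-\operatorname{tr}\big(A(s)^\top U_T(s)\big)\Big].$$

Define $\Lambda=\frac m2\log T+\Xi(A^\star)$. Lemma D.2(c) gives the claimed mean. Since $A$ and $A^\star$ are bounded,

$$|\Xi(A)-\Xi(A^\star)|\le C|\alpha|\sum_s\big(|Q_T(s)|+|U_T(s)|\big),$$

and the last sum has $L^2$ norm at most $C\sqrt{\log T}$.

*The Taylor remainder.* The $t$-th summand of $S_3$ is at most $C(|Y_t||\rho_t|+|\rho_t|^2+|\eta_t|^3)$ in absolute value. Its supremum over $\theta$ has $L^2$ norm $O(t^{-5/4})$. Thus $\|\sup_\theta|S_3|\|_2\le C$.

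*The martingale remainder.* Consider the part of $S_4$ with $n\le t<2n$, where $n$ is a power of two. Take an $n^{-2}$-net of $\Theta$ with at most $Cn^{2D}$ points. Passing to the net costs at most $C/n$. At each net point, Burkholder's inequality bounds the $L^q$ norm by $Cn^{-1/4}$. With $q=16D$, the maximum over the net has $L^q$ norm at most $Cn^{2D/q-1/4}=Cn^{-1/8}$. Summing over $n$ gives $\|\sup_\theta|S_4|\|_2\le C$.

Take $V$ to be a large constant times

$$1+W^2+\sup_\theta|S_3|+\sup_\theta|S_4|+\frac1{\sqrt{\log T}}\sum_s\big(|Q_T(s)|+|U_T(s)|\big).\qquad∎$$

# F Generalization across Tasks

## F.1 A norming inequality

For a vector-valued function $F(\theta,w)$, write

$$\|F(\theta)\|_{\mathcal W}=\sup_{w\in\mathcal W}\big(|F(\theta,w)|+|\partial_wF(\theta,w)|\big).$$

We use three standard facts.

- The ring of real analytic germs at a point is a Noetherian local ring.
- In such a ring, with maximal ideal $\mathfrak m$, every ideal satisfies $\mathfrak a=\bigcap_n(\mathfrak a+\mathfrak m^n)$ (Krull's intersection theorem).
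- The closure of a bounded subanalytic set has the same dimension, and is a finite union of analytic submanifolds of at most that dimension [Bierstone and Milman, 1988].

**Lemma F.1** (Norming by $D+1$ points). *Let $F$ be real analytic near $\Theta\times\mathcal W$. For almost every $(w_1,\dots,w_{D+1})\in\mathcal W^{D+1}$, there is a finite $C_0$, depending on the tuple, such that*

$$\|F(\theta)\|_{\mathcal W}\le C_0\max_i|F(\theta,w_i)|\qquad\text{for all }\theta\in\Theta.$$

*Proof.* We may treat each component separately, so let $F$ be scalar. By compactness, it suffices to prove the claim on a neighborhood of each $\theta_0\in\Theta$, chosen independently of the tuple.

*Step 1: finitely many generators.* Let $\mathfrak a$ be the ideal generated by the germs at $\theta_0$ of all $F(\cdot,w)$ with $w\in\mathcal W$. It is generated by finitely many of them, say $b_j=F(\cdot,y_j)$ for $1\le j\le p$.

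Fix $w_0\in\mathcal W$ and $n\ge1$. The Taylor polynomial of $F(\cdot,w)$ at $\theta_0$ of degree less than $n$ depends analytically on $w$. For $w\in\mathcal W$, it lies in the finite-dimensional space $(\mathfrak a+\mathfrak m^n)/\mathfrak m^n$. By the identity theorem, it does so on a connected neighborhood of $\mathcal W$.

Expand this polynomial in a basis represented by elements of $\mathfrak a$. The coefficients are analytic in $w$. Hence, as a germ at $(\theta_0,w_0)$, the function $F$ lies in the ideal generated by the $b_j$, up to a germ vanishing to order $n$. Krull's theorem gives

$$F(\theta,w)=\sum_jb_j(\theta)g_j(\theta,w)\tag{7}$$

near $(\theta_0,w_0)$, with analytic $g_j$.

Cover $\mathcal W$ by finitely many small open balls $O_l$ centered in $\mathcal W$, and choose a small closed ball $U$ around $\theta_0$. We can arrange that a representation (7) holds near the closure of each $U\times O_l$. Then

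$$\|F(\theta)\|_{\mathcal W}\le C|b(\theta)|\qquad(\theta\in U).\tag{8}$$

*Step 2: a compact normalized family.* Let $\mathcal X$ be the closure of

$$\big\{(\theta,b(\theta)/|b(\theta)|):\theta\in U,\ b(\theta)\ne0\big\}.$$

If this graph is empty, (8) finishes the proof. Otherwise it is bounded and semianalytic of dimension at most $D$. So $\mathcal X$ is compact and is a finite union of manifolds of dimension at most $D$.

For $x=(\theta,e)\in\mathcal X$ and $w\in O_l$, put $\tilde F(x,w)=\sum_je_jg_j(\theta,w)$, using the representation on $O_l$. On the graph this equals $F(\theta,w)/|b(\theta)|$. By continuity, the definitions agree on overlaps and $\tilde F(x,y_j)=e_j$ throughout $\mathcal X$. Since $|e|=1$, each $\tilde F(x,\cdot)$ is an analytic function on the connected set $\bigcup_lO_l$ that is not identically zero.

*Step 3: counting dimensions.* Suppose that $\tilde F(x,w_i)=0$ for all $i\le D+1$. Each zero has finite order, so there are multi-indices $\nu_i$ with

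$$\partial_w^{\nu_i}\tilde F(x,w_i)=0,\qquad\nabla_w\partial_w^{\nu_i}\tilde F(x,w_i)\ne0.\tag{9}$$

Fix the multi-indices, the balls containing the $w_i$, and the manifold containing $x$. The $i$-th equation has nonzero differential in $w_i$ and involves no other task. Therefore (9) defines a manifold of dimension at most

$$D+(D+1)m-(D+1)=(D+1)m-1.$$

Its projection onto the tasks has measure zero, and there are only countably many choices.

For every tuple outside these projections, $x\mapsto\max_i|\tilde F(x,w_i)|$ is positive and continuous on $\mathcal X$. It has a positive minimum $c_0$, so $\max_i|F(\theta,w_i)|\ge c_0|b(\theta)|$ on $U$. Combine this with (8). ∎

**Corollary F.2** (Empirical norms). *Let $F$ be as in Lemma F.1. For each $\delta\in(0,1)$ there is a $c>0$ such that, for every $N>D$, with probability at least $1-\delta$,*

$$\frac1N\sum_i|F(\theta,w_i)|^2\ge c\|F(\theta)\|_{\mathcal W}^2\qquad\text{for all }\theta\in\Theta.$$

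*Moreover, $\mathbb E_w|F(\theta,w)|^2\ge c\|F(\theta)\|^2_{\mathcal W}$ for all $\theta\in\Theta$.*

*Proof.* The least admissible $C_0$ is measurable and almost surely finite. Choose $C_1$ with $\mathbb P(C_0>C_1)\le\delta/2$. Form $\lfloor N/(D+1)\rfloor$ disjoint groups of $D+1$ tasks. By Markov's inequality, with probability at least $1-\delta$, at least half of the groups have $C_0\le C_1$. This gives the first claim with $c^{-1}=4(D+1)C_1^2$. Taking expectations and decreasing $c$ gives the second. ∎

## F.2 Proofs of Theorems 3.1 and 3.2

Let $X(\theta)=\ell_T(\theta)-\Lambda$, and define the deterministic quantity

$$\Delta(\theta)=T\|\beta(\theta)\|_{\mathcal W}^2+\|\alpha(\theta)\|^2_{\mathcal W}\log T.$$

In Lemma E.2, $\langle\alpha,\alpha\rangle_w$ is uniformly comparable to $|\alpha|^2$. The trace term, multiplied by $\log T$, is at most $C\sqrt{\Delta/T}\,\log T\le C\sqrt\Delta$ in absolute value. Proposition E.3 and Young's inequality therefore give

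$$c\big(T|\beta(\theta,w)|^2+|\alpha(\theta,w)|^2\log T\big)-C\sqrt{\Delta(\theta)}-CV^2\le X(\theta)\le C\Delta(\theta)+CV^2.\tag{10}$$

The same proposition also gives

$$|X(\theta)|\le CV\,(1+\Delta(\theta)).\tag{11}$$

Apply Corollary F.2 to $\beta$ and to $\alpha$, neither of which depends on $T$. After averaging over the prior, the first term of (10) is at least $c\Delta(\theta)$. The same holds for the average over the training tasks, on an event $\mathcal E$ of probability at least $1-\delta/3$. In both cases, Young's inequality absorbs $C\sqrt\Delta$ at the cost of an additive constant.

Take expectations in (10) over a fresh task and its sequence. By (3) and Lemma D.3,

$$c\Delta(\theta)-C\le T\mathcal L_\infty(\theta)\le C\Delta(\theta)+C.\tag{12}$$

**Proof of Theorem 3.1.** On $\mathcal E$, take expectations in (10) under each training task and average. By (3),

$$c\Delta(\theta)-C\le T\mathcal L_N(\theta)+I_N-\frac m2\log T\le C\Delta(\theta)+C$$

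for all $T$ and $\theta$. Together with (12), this is the stated equivalence. For the last claim, compare a minimizer of $\mathcal L_N$ with a minimizer of $\mathcal L_\infty$. The term $I_N-\frac m2\log T$ cancels. ∎

**Proof of Theorem 3.2.** Let $X_i,V_i$ correspond to the $i$-th training sequence, and put $\bar X=\frac1N\sum_iX_i$. By Markov's inequality, $\frac1N\sum_iV_i^2\le C$ with probability at least $1-\delta/3$. When this event and $\mathcal E$ both hold,

$$c\Delta(\theta)-C\le\bar X(\theta)\le C\Delta(\theta)+C\qquad\text{for all }\theta.$$

Let $\theta_*$ minimize $\mathcal L_\infty$. The function $\bar X/T$ differs from the training loss by a term free of $\theta$. Hence $\bar X(\hat\theta)\le\bar X(\theta_*)+T\epsilon_{\rm opt}$. With (12), both $\hat\theta$ and $\theta_*$ lie in the deterministic set

$$\Theta'=\{\theta\in\Theta:\Delta(\theta)\le\bar\Delta\},\qquad\bar\Delta=C(1+T\epsilon_T+T\epsilon_{\rm opt}).$$

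Taking expectations in (10) shows that $R_T(\theta,w)\le\frac m2\log T+C\bar\Delta$ for all $\theta\in\Theta'$ and $w\in\mathcal W$. This is the regret bound. Inequality (12) gives $T\mathcal L_\infty(\hat\theta)\le C\bar\Delta$, which is the first branch of the minimum.

For the second branch, note that the $X_i$ are i.i.d. and $CT$-Lipschitz in $\theta$. Take a $(NT)^{-1}$-net of $\Theta'$ with at most $(CNT)^D$ points. Passing to the net costs $C/N$. On $\Theta'$, (11) gives $|X_i|\le CV_i\bar\Delta$. Symmetrization and the maximal inequality for finitely many Rademacher sums yield

$$\mathbb E\sup_{\Theta'}|\bar X-\mathbb EX|\le\frac CN+\frac{C\bar\Delta\sqrt{\log(NT)}}N\,\mathbb E\Big(\sum_iV_i^2\Big)^{1/2}\le C\bar\Delta\sqrt{\frac{\log(NT)}N}.$$

By (3), $\mathbb EX(\theta)-T\mathcal L_\infty(\theta)$ does not depend on $\theta$. Therefore

$$T\mathcal L_\infty(\hat\theta)-T\epsilon_T\le T\epsilon_{\rm opt}+2\sup_{\Theta'}|\bar X-\mathbb EX|.$$

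Markov's inequality, with failure probability $\delta/3$, finishes the proof. ∎

# G Lower Bounds

## G.1 Tilted counters and superefficiency

Consider the full Markov family. Let $c_t$ be the empirical law of the last token of $s_u$ over the positions $u\le t$ that match $t$. For a smooth function $g$, the *tilted counter* has logits

$$\log c_t+g(c_t(1))\,e_1,$$

with clipping as in Section 2. The case $g=0$ is the counting estimator. A copy head computes it with zero scores, gate $\lambda=0$ and mixture weight one.

**Lemma G.1** (Tilted counters). *For $b\in\mathcal D^k$, put $y_b=p_w(1\mid b)$ and $\tau_b=y_b(1-y_b)g'(y_b)$. The tilted counter has*

$$\beta(s)=g(y_b)\Pi e_1\quad\text{if }s\text{ ends in }b,\qquad v=\frac m2+\sum_b\Big(\tau_b+\frac{\tau_b^2}2\Big).$$

*Every smooth class containing the counting estimator implements $p^\star_\infty$.*

*Proof.* The formula for $\beta$ follows from (2). Let $\mu_b$ be the stationary mass of the context $b$. When $s_t$ ends in $b$, the difference $c_t-p_w(\cdot\mid b)$ equals, up to a negligible term,

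$$\gamma=\mu_b^{-1}\sum_{s'\text{ ending in }b}Y_t^0(s').$$

The linear fluctuation of the centered logits is thus $u=G_b^{-1}\gamma+g'(y_b)\gamma_1\Pi e_1$, and

$$u^\top G_bu=\gamma^\top G_b^{-1}\gamma+2g'(y_b)\gamma_1^2+g'(y_b)^2y_b(1-y_b)\gamma_1^2.$$

To compute $v$, assign covariance $\Omega$ to $Y_t$. Then $\gamma$ has covariance $G_b/\mu_b$, and the last display has mean $(d-1+2\tau_b+\tau_b^2)/\mu_b$. Multiply by $\mu_b/2$ and sum over $b$.

For $g=0$ we get $\beta\equiv0$ and $v=m/2$, so $\alpha=0$ by Lemma E.2. Proposition E.3 gives $R_T=\frac m2\log T+O(1)$. By (3) and Lemma D.3, $T\epsilon_T=O(1)$. ∎

**Lemma G.2** (Superefficiency forces failure). *Let the class be smooth, and let $w_1,\dots,w_N$ lie in the support of the prior. Write $\bar v(\theta)=\frac1N\sum_iv(\theta,w_i)$. Suppose that some $\theta^\circ\in\Theta$ has $\beta(\theta^\circ,w_i)=0$ for all $i$ and $\bar v(\theta^\circ)<m/2$. Then both conclusions in the definition of failure hold for these tasks.*

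*Proof.* Write $\bar v(\theta^\circ)=m/2-2\gamma$, and let $\bar V$ be the average of the $V_i$. Apply Proposition E.3 at $\hat\theta$ and at $\theta^\circ$. Since $\alpha$ is bounded and $T\epsilon_{\rm opt}\le1$,

$$\bar v(\hat\theta)\log T\le\bar v(\theta^\circ)\log T+C\bar V\sqrt{\log T}+1.$$

With probability tending to one, $\hat\theta$ therefore lies in the compact set $\Theta^\circ=\{\bar v\le m/2-\gamma\}$. Taking expectations in Proposition E.3 first gives the same conclusion for all minimizers of $\mathcal L_N$, once $T$ is large.

Let $\theta\in\Theta^\circ$. By Lemma E.2, $\partial_w\beta(\theta,w_i)\ne0$ for some $i$. Near this $w_i$, the zeros of $\beta(\theta,\cdot)$ form a Lebesgue null set. The prior has a density and gives positive mass to every neighborhood of $w_i$, so $\mathbb E_w|\beta(\theta,w)|^2>0$.

By continuity, this expectation has a positive minimum $c_0$ on $\Theta^\circ$. Proposition E.3, (3) and Lemma D.3 now give $T\mathcal L_\infty(\theta)\ge cc_0T-C\log T$ throughout $\Theta^\circ$. ∎

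## G.2 Proof of Theorem 4.1

Almost surely, the tasks lie in the support of the prior and the $Nd^k$ numbers $y_{i,b}=p_{w_i}(1\mid b)$ are distinct. By Lemmas G.1 and G.2, it suffices to show that each class contains the counting estimator and a tilted counter with

$$g(y_{i,b})=0\ \text{ for all }i,b,\qquad\sum_{i,b}\big(2\tau_{i,b}+\tau_{i,b}^2\big)<0.\tag{13}$$

In parts 1 and 2 we have $d=2$, $k=0$ and $y_i=w_i$.

**Part 1.** For $\theta\in[0,1]^D$, let $q_\theta(y)=\prod_{j\le D}(y-\theta_j)$. Take the tilted counters with $g_\theta=-\theta_1q_\theta q_\theta'$. This class is analytic, and $\theta_1=0$ gives the counting estimator.

If $N\le D$, set $\theta_j=w_j$ for $j\le N$ and $\theta_j=0$ otherwise. Each $w_i$ is then a simple root of $q_\theta$. Hence $g_\theta(w_i)=0$ and $g_\theta'(w_i)=-w_1q_\theta'(w_i)^2\in(-1,0)$, which gives (13).

**Part 2.** Let $\chi(y)=e^{-1/y}$ for $y>0$ and $\chi(y)=0$ otherwise. For $\theta\in[0,1]^2$, take

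$$g_\theta(y)=-(y-\theta_1)\,\chi(y-\theta_2).$$

This class is smooth, and $\theta_2=1$ gives the counting estimator. Let $\theta_1$ be the largest task, and let $\theta_2$ be the second largest, or zero if $N=1$. Then $g_\theta$ vanishes at every task. Its derivative lies in $(-1,0)$ at the largest task and vanishes at the others. This gives (13).

**Part 3.** Let $\varphi$ be the activation. Consider the $Nd^k+1$ linear functionals

$$g\mapsto g(y_{i,b}),\qquad g\mapsto\sum_{i,b}y_{i,b}(1-y_{i,b})\,g'(y_{i,b}).$$

By Hermite interpolation, they are linearly independent on polynomials.

Suppose that a linear combination $\mathcal T$ of them vanishes on every neuron $y\mapsto\varphi(ay+a')$ with $|a|,|a'|\le1$. Differentiating $j$ times in $a$ at zero gives $\varphi^{(j)}(a')\mathcal T(y^j)=0$. No derivative of $\varphi$ vanishes identically on $[-1,1]$. So $\mathcal T$ vanishes on all polynomials, and the combination is trivial.

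The values of the functionals on neurons therefore span $\mathbb R^{Nd^k+1}$. Consequently, some linear combination $g$ of $Nd^k+1\le n$ neurons has $g(y_{i,b})=0$ for all $i,b$ and $\sum\tau_{i,b}=-1$. Multiplying $g$ by a small positive number gives (13) and puts its output weights in $[-1,1]$.

The transformer computes this tilted counter using three residual coordinates.

1. The embedding stores the indicator that the last token is $1$.
2. A head with zero scores and gate $\lambda=0$ averages this indicator and stores $c_t(1)$.
3. The MLP stores $g(c_t(1))$.

The copy head uses gate zero and mixture weight one, with the third coordinate as query and the first as key. When no clip is active, its output is proportional to $c_t(a)\exp\big(g(c_t(1))1_{\{a=1\}}\big)$, as required. By Lemmas D.1 and D.2(a), the probability that a clip is active at time $t$ decays faster than any power of $t$. Clipping therefore does not affect $\beta$ or $A$. Taking $g=0$ gives the counting estimator. ∎

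**Remark G.3** (The rate in $T$). Fix $N$ and two disjoint closed balls in $\mathcal W$. Consider the two priors that are uniform within each ball and give the first ball mass $\frac12\pm\eta$, where $\eta=1/(10\sqrt N)$. The two laws of the training data have KL divergence at most $17N\eta^2$, so their total variation distance is below $1/2$.

For large $T$, the estimator of Lemma D.3 shows that the two laws $P_\infty$ have total variation distance at least $\eta$. By Pinsker's inequality, no model has divergence less than $\eta^2/2$ from both. Under one of the two priors, any learner therefore has $\mathcal L_\infty\ge1/(200NT)$ with probability at least $1/4$.
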